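# Structure Learning with Side Information: Exact Sample Exponents for Approximate Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

An Ising model with at most $k$ edges can be hard to learn even when a constant fraction of its edges may be wrong. For a fixed edge weight $\lambda$, the known necessary conditions for this task grow as $\exp(\Theta(\sqrt k))$, both for one graph and for two graphs that share a subgraph. This paper determines the exponent of the sample complexity of recovering two such graphs on $p$ vertices with fewer than $\theta k$ errors each. The results hold for every fixed $\lambda>0$ and $\theta\in(0,1)$, with unrestricted degrees and with decoders that may output any graphs.

For dense graphs, $p\ll k\ll p^2$, the sample complexity is $\exp((2\lambda\Lambda+o(1))p)$, where $\Lambda$ is the value of a linear program in two variables. It equals $1/(1+\theta)$ exactly when the fraction of shared edges is at most an explicit threshold. For sparse graphs, in which both the shared and the remaining vertex sets have room for their edges and $\log\log p=o(k)$, the sample complexity is $\exp((\mathsf E(\lambda,\theta)+o(1))k)$. The exponent $\mathsf E$ is given by a variational formula, which is solved exactly for $\lambda\ge2$ and to leading order as $\lambda\to0$. In both regimes, decoding the two graphs separately attains the optimal exponent.

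## 1 Introduction

Structure learning is the problem of inferring the edges of a graphical model from samples. Two relaxations are commonly expected to reduce the number of samples it needs. One is to tolerate some wrong edges. The other is to use samples from a second, partially identical network as side information.

Sihag and Tajer [2019] combine the two for Ising models with at most $k$ edges. At a fixed edge weight, their necessary condition is exponential in $\sqrt k$. Their sufficient condition is exponential in the maximum degree, which can be as large as $\min\{k,p-1\}$. The tolerated distortion does not affect the scaling of either condition. We ask how far these conditions can be improved, and answer by finding the optimal constant in the exponent.

### 1.1 Related Work

Santhanam and Wainwright [2012] introduced the information-theoretic study of the edge-bounded class, using cliques as hard instances. Their Example 1 illustrates how strong correlations hide the location of an edge. Tandon et al. [2014] showed that many short disjoint paths between two vertices create such correlations. Their hard graphs differ in single edges, so their bounds concern exact recovery.

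The closest work is that of Scarlett and Cevher [2016]. For one graph with at most $k$ edges, they prove a necessary condition exponential in $\lambda\sqrt k$ when $\theta k$ errors are allowed and $\theta<1/4$. They remark that the range extends to $\theta<1/2$. Sihag and Tajer [2019] adapt these ensembles to pairs of graphs. To our knowledge, these are the best published necessary conditions for this problem. The algorithmic guarantees of Vuffray et al. [2016] and Klivans and Meka [2017] are exponential in the maximum neighborhood weight and do not exploit a distortion allowance.

We use several classical tools. These are the likelihood bound in Santhanam and Wainwright [2012], the uncrossing of cuts that goes back to Gomory and Hu [1961], and the mean-field bound of Thompson [1971] with the proof of Pearce [1981].

### 1.2 Contributions

In the earlier exponential bounds for approximate recovery, both endpoints of every uncertain edge belong to a strongly coupled group. About $\sqrt k$ vertices must then share the edge budget. We observe that one endpoint is enough. If a few hubs almost always agree, the samples reveal how many hubs a low-degree vertex is joined to, but not which ones.

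This observation gives necessary conditions exponential in $k$ for sparse graphs and in $p$ for dense graphs, for every $\theta<1$. We then show that this is the only obstruction that affects the exponent. A maximum likelihood (ML) estimate, followed by a majority vote within groups of hubs, matches the necessary conditions. Finally, we solve the resulting extremal problems in closed form in several regimes.

## 2 Graph Model

Let $V=\{1,\dots,p\}$. A simple graph $G=(V,E)$ defines the distribution

$$P_G(x)\propto\exp\Big(\lambda\sum_{\{u,v\}\in E}x_ux_v\Big),\qquad x\in\{-1,1\}^p ,$$

where $\lambda>0$ is known and each edge is counted once. We write $N_G(u)$ for the neighborhood of $u$, and $\bar a=1-a$ for a fraction $a$.

For $A\subseteq U\subseteq V$, let $\sigma^A$ be the configuration on $U$ that equals $-1$ on $A$ and $+1$ elsewhere. The *cost* of $A$ is

$$\Phi_{G,U}(A)\triangleq\log\frac{P_G(X_U=\sigma^\emptyset)}{P_G(X_U=\sigma^A)}. \tag{1}$$

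Given a partition of $U$ into classes, $A$ *splits* a class if it contains some but not all of its vertices.

## 3 Joint Structure Learning with Side Information

### 3.1 Graph Similarity Model

A known set $V_c$ contains $q=\eta p$ vertices. Let $\mathcal G$ be the set of graphs with at most $k$ edges, exactly $\gamma k$ of which lie inside $V_c$. Here $\gamma\in(0,1)$ is fixed, and $q$ and $\gamma k$ are integers. The class $\mathcal I_\eta$ consists of the pairs in $\mathcal G\times\mathcal G$ that agree inside $V_c$.

This is the edge-bounded class of Sihag and Tajer [2019] with the bound on the neighborhood weight inactive. As in the edge-bounded class of Scarlett and Cevher [2016], degrees are therefore unrestricted.

We consider two regimes, with $k\to\infty$ and $\lambda$ fixed.

- **Sparse:** $q\ge2\gamma k$, $\;p-q\ge\bar\gamma k$, and $\log\log p=o(k)$.
- **Dense:** $\eta\in(0,1)$ is fixed, $k/p\to\infty$, and $k/p^2\to0$.

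### 3.2 Recovery Criterion and Figure of Merit

A decoder receives $n$ independent samples from each graph and outputs edge sets $\hat E_1,\hat E_2$. For a fixed $\theta\in(0,1)$, its error probability is

$$\mathsf P(\mathcal I_\eta,\theta k)\triangleq\max_{(G_1,G_2)\in\mathcal I_\eta}\mathbb P\Big[\max_{i\in\{1,2\}}|E_i\,\triangle\,\hat E_i|\ge\theta k\Big].$$

For fixed $\delta\in(0,1)$, let $n^*$ be the least $n$ for which some decoder achieves $\mathsf P(\mathcal I_\eta,\theta k)\le\delta$.

We allow arbitrary output graphs, whereas Sihag and Tajer [2019] require an output in $\mathcal I_\eta$. Our necessary conditions cover both conventions. Replacing an output by a nearest member of $\mathcal I_\eta$ at most doubles its distortion, so under their convention our sufficient conditions hold with $\theta/2$ in place of $\theta$.

## 4 Sample Complexity: Main Results

We first define the two exponents.

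**Definition 1 (Dense exponent).** For $\rho=(\rho_1,\rho_2)\in[0,1]^2$, let

$$y(\rho)=\eta\rho_1+\bar\eta\rho_2,\qquad z(\rho)=\eta\min\{\rho_1,\bar\rho_1\}+\bar\eta\min\{\rho_2,\bar\rho_2\},\qquad \omega(\rho)=\max\{y(\rho),\,\bar\eta\rho_2/\bar\gamma\}.$$

Define

$$\Lambda\triangleq\max\{y(\rho):\ z(\rho)\ge\theta\,\omega(\rho)\}. \tag{2}$$

Think of a hub joined to a fraction $\rho_1$ of $V_c$ and a fraction $\rho_2$ of the other vertices. After division by $p$, its degree is $y$, the number of errors it forces is $z$, and its use of the tighter edge budget is $\omega$.

**Definition 2 (Sparse exponent).** A *gadget* $\Gamma$ is a finite graph with $m\ge1$ edges, together with a non-empty independent set $T$ of *terminals* that is partitioned into classes of size at least two. Its *rigidity* and *ambiguity* are

$$\kappa\triangleq\min_{A\text{ splits a class}}\Phi_{\Gamma,T}(A),\qquad D\triangleq\sum_{w\notin T}\ \sum_{\text{classes }C}\min\{|N_\Gamma(w)\cap C|,\ |C\setminus N_\Gamma(w)|\}.$$

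Define

$$\mathsf E(\lambda,\theta)\triangleq\sup\{\kappa/m:\ \Gamma\text{ is a gadget with }D\ge\theta m\}. \tag{3}$$

Table 1 summarizes the results. The constant $c$ and the threshold $\gamma_c$ are defined in Section 4.3.

**Table 1.** Leading term of $\log n^*$. The earlier necessary conditions are of order $\sqrt k$ in every row.

| Regime | Parameters | Leading term of $\log n^*$ |
|---|---|---|
| Dense | any $\lambda$, $\gamma\le\gamma_c$ | $2\lambda p/(1+\theta)$ |
| Dense | any $\lambda$, $\gamma>\gamma_c$ | $2\lambda\Lambda p$, with $0<\Lambda<1/(1+\theta)$ |
| Sparse | any $\lambda$ | $\mathsf E(\lambda,\theta)\,k\ \ge\ \frac k4\log\cosh2\lambda$ |
| Sparse | $\lambda\ge2$ | $k$ times a function of $\theta$ with three linear pieces |
| Sparse | $\lambda\to0$ after $k\to\infty$ | $(c-(c-1)\theta)\lambda^2k$, with $c\approx2.330$ |

### 4.1 Sufficient Conditions

The decoder has parameters $\Delta\ge1$ and $K\ge0$. It processes each graph separately.

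1. Compute an ML estimate $\hat G\in\mathcal G$.
2. Let $U$ be the set of vertices of degree greater than $\Delta$ in $\hat G$. Call these vertices *hubs* and the others *light*.
3. Call $A\subseteq U$ *cheap* if $\Phi_{\hat G,U}(A)\le K$. Put two hubs in the same class if no cheap set contains exactly one of them.
4. For each light vertex $w$ and class $C$, join $w$ to all of $C$ if $|N_{\hat G}(w)\cap C|>|C|/2$, and to none of $C$ otherwise. Keep all other pairs as in $\hat G$.

**Theorem 1 (Sufficient conditions).** Fix $\lambda>0$ and $\theta\in(0,1)$. With suitable $\Delta$ and $K$, this decoder achieves $\mathsf P(\mathcal I_\eta,\theta k)\le\delta$ in each of the following cases.

(a) $k\ge k_0$ and $n\ge\exp\big(\mathsf E(\lambda,\theta)k+C_0k^{2/3}\big)\log(p/\delta)$, where $k_0$ and $C_0$ depend only on $\lambda$ and $\theta$.

(b) The regime is dense, $\epsilon>0$ is fixed, $p$ is large enough, and $n\ge\exp((2\lambda\Lambda+\epsilon)p)$.

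### 4.2 Necessary Conditions

**Theorem 2 (Sparse graphs).** In the sparse regime, fix $\epsilon>0$. If $n\le\exp((\mathsf E(\lambda,\theta)-\epsilon)k)$, then $\mathsf P(\mathcal I_\eta,\theta k)\to1$ for every sequence of decoders.

**Theorem 3 (Dense graphs).** In the dense regime, fix $\epsilon>0$. If $n\le\exp((2\lambda\Lambda-\epsilon)p)$, then $\mathsf P(\mathcal I_\eta,\theta k)\to1$ for every sequence of decoders.

**Corollary 1 (Optimal sample complexity).** For fixed $\lambda>0$ and $\theta,\delta\in(0,1)$,

$$\log n^*=\begin{cases}(\mathsf E(\lambda,\theta)+o(1))\,k&\text{in the sparse regime},\\ (2\lambda\Lambda+o(1))\,p&\text{in the dense regime}.\end{cases}$$

The necessary conditions use pairs with $G_1=G_2$, while the decoder never combines the two data sets. Joint decoding therefore cannot improve either exponent, and both exponents also hold for learning one graph in $\mathcal G$.

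### 4.3 Evaluation of the Exponents

**Theorem 4 (Threshold in the shared fraction).** We have $0<\Lambda\le1/(1+\theta)$. The upper bound is attained if and only if

$$\gamma\le\gamma_c\triangleq\min\Big\{\eta(1+\theta),\ 1-\frac{\bar\eta(1+\theta)}2\Big\}.$$

Since $\gamma_c>\eta$, the value $1/(1+\theta)$ applies whenever $\gamma\le\eta$, which Sihag and Tajer [2019] assume in their dense result. Above the threshold, too few edges may leave $V_c$ to build the hardest hubs.

For the sparse regime, define

$$g_t\triangleq\log\frac{\cosh t\lambda}{\cosh(t-2)\lambda},\qquad b\triangleq\log\frac{1+\tanh^3\lambda}{1-\tanh^3\lambda},\qquad c\triangleq4\max_{h>0}\frac{\tanh^2h}{h}\approx2.330,$$

and

$$L_1(\theta)=\Big(\frac12-\frac{3\theta}4\Big)g_2+\frac\theta2\,b,\qquad L_2(\theta)=(1-\theta)b,\qquad L_3(\theta)=\frac{g_2}4+\frac38(1-\theta)(g_3-g_2).$$

**Theorem 5 (Sparse exponent).** Let $\theta\in(0,1)$.

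(a) For every $\lambda>0$,
$$\tfrac14\log\cosh2\lambda\ \le\ \mathsf E(\lambda,\theta)\ \le\ \lambda^2\big(c-(c-1)\theta\big).$$

(b) $\displaystyle\lim_{\lambda\to0}\mathsf E(\lambda,\theta)/\lambda^2=c-(c-1)\theta$.

(c) For every $\lambda\ge2$,
$$\mathsf E(\lambda,\theta)=\begin{cases}L_1(\theta),&\theta\le2/3,\\ \max\{L_2(\theta),L_3(\theta)\},&\theta\ge2/3.\end{cases}$$
The lines $L_2$ and $L_3$ cross at a point $\theta_1\in(2/3,1)$.

For $\lambda\ge2$, the hardest graphs change twice as the distortion grows.

1. For $\theta<2/3$, they consist of two hubs joined by paths of lengths two and three.
2. For $2/3<\theta<\theta_1$, they consist of two hubs with paths of length three and pendant vertices.
3. For $\theta>\theta_1$, they consist of four hubs, with every other vertex joined to two or three of them.

By part (a), the exponent stays bounded away from zero as $\theta\to1$. In contrast, no samples are needed when $\theta>1$.

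## 5 Numerical Evaluations

The following values are evaluations of the formulas above, not simulations.

| $\theta$ | 0.1 | 0.25 | 0.5 | 2/3 | 0.9 |
|---|---|---|---|---|---|
| $\mathsf E(2,\theta)$ | 1.551 | 1.396 | 1.139 | 0.967 | 0.852 |
| $\lim_{\lambda\to0}\mathsf E(\lambda,\theta)/\lambda^2$ | 2.197 | 1.998 | 1.665 | 1.443 | 1.133 |

The second transition is at $\theta_1\approx0.688$ for $\lambda=2$, and it tends to $3/4$ as $\lambda\to\infty$.

In the dense regime, take $\eta=1/2$ and $\theta=1/4$. Then $\gamma_c=5/8$, and $\Lambda=4/5$ up to that threshold. At $\gamma=3/4$ we have $\Lambda=3/4$, attained at $\rho=(1,1/2)$. At $\gamma=9/10$ we have $\Lambda=10/21$, attained at $\rho=(6/7,2/21)$.

## 6 Conclusion

We have found the sample exponent of approximate recovery for edge-bounded pairs of Ising models, at every fixed edge weight, in a sparse and a dense regime. The exponent is linear in $\min\{k,p\}$ and varies with the distortion. It is not improved by pooling samples from the two graphs.

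Several questions remain. We have not evaluated (3) in closed form for fixed $\lambda<2$. Our matching bounds do not cover $k=\Theta(p^2)$, or $k=O(p)$ when the room conditions of the sparse regime fail. The exact exponent for decoders whose output must lie in $\mathcal I_\eta$ is also open.

## A Proofs of Sufficient Conditions

**Lemma 1.** For any $G$ and $U$, the function $\Phi=\Phi_{G,U}$ has the following properties.

(a) $\Phi(A)=\Phi(U\setminus A)$ and $\Phi(A\cap B)+\Phi(A\cup B)\le\Phi(A)+\Phi(B)$.

(b) $\Phi\ge0$, and hence $P_G(X_U=\sigma^\emptyset)\ge2^{-|U|}$.

(c) $\Phi(\{u\})\le2\lambda\deg_G(u)$.

*Proof.* Symmetry follows from $P_G(x)=P_G(-x)$. Since $\lambda>0$, we have $P_G(x\vee x')P_G(x\wedge x')\ge P_G(x)P_G(x')$. Every marginal of a distribution with this property has the same property [Karlin and Rinott, 1980], which proves (a). Taking $B=U\setminus A$ gives (b). Flipping $u$ changes the weight of a configuration by a factor of at most $e^{2\lambda\deg_G(u)}$, which proves (c). ∎

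Part (c) also shows that $\mathsf E(\lambda,\theta)\le\lambda$, since some terminal has degree at most $m/2$.

**Lemma 2.** The indicator of each class in step 3 is a linear combination of indicators of cheap sets.

*Proof.* Let $\mathcal L$ be the span of the indicators of cheap sets. If $A$ and $B$ are cheap, then by Lemma 1(a) at least one of $A\cap B$ and $A\cup B$ is cheap. Since $\mathbf 1_{A\cap B}+\mathbf 1_{A\cup B}=\mathbf 1_A+\mathbf 1_B$, the product $\mathbf 1_A\mathbf 1_B$ lies in $\mathcal L$ in either case. By bilinearity, $\mathcal L$ is closed under products.

The set $U$ is cheap, and complements of cheap sets are cheap. Each class is therefore the intersection of the cheap sets that contain it, so its indicator lies in $\mathcal L$. ∎

Write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and set

$$\xi=1+e^{2\lambda\Delta},\qquad \tau=(1-e^{-\lambda/2})^2\,\xi^{-2}\,2^{-2k/\Delta}\,e^{-K}.$$

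Note that $|U|\le2k/\Delta$.

**Lemma 3.** Suppose that $H^2(P_G,P_{\hat G})<\tau$. Then $G$ and $\hat G$ have the same edges between light vertices. Moreover, $|N_G(w)\cap C|=|N_{\hat G}(w)\cap C|$ for every light vertex $w$ and every class $C$.

*Proof.* Let $M$ be the adjacency matrix of $G$ minus that of $\hat G$. Fix a light vertex $w$, and put $Y(x)=\sum_vM_{wv}x_v$. This is an integer that does not depend on $x_w$.

Let $x^w$ denote $x$ with the spin at $w$ flipped, and let $\ell=\log(P_G/P_{\hat G})$. Then

$$\ell(x)-\ell(x^w)=2\lambda x_wY(x).$$

If $Y(x)\ne0$, one of the points $x,x^w$ therefore has $|\ell|\ge\lambda$. That point contributes at least $(1-e^{-\lambda/2})^2$ times its $P_{\hat G}$-mass to $H^2$. Because $w$ is light, each point carries at least a fraction $1/\xi$ of the $P_{\hat G}$-mass of the pair. Summing over pairs gives

$$P_{\hat G}(Y\ne0)\le\frac{\xi H^2(P_G,P_{\hat G})}{(1-e^{-\lambda/2})^2}<\xi^{-1}2^{-|U|}e^{-K}. \tag{4}$$

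Suppose that $M_{wv}\ne0$ for some light $v$. Then $Y$ is nonzero on at least one point of every pair $\{x,x^v\}$, so $P_{\hat G}(Y\ne0)\ge1/\xi$. This contradicts (4). The first claim follows, and $Y$ depends only on $x_U$.

If $A$ is cheap, Lemma 1(b) gives $P_{\hat G}(X_U=\sigma^A)\ge2^{-|U|}e^{-K}$. By (4), $Y(\sigma^A)=0$. Subtracting this from $Y(\sigma^\emptyset)=0$ gives $\sum_{u\in A}M_{wu}=0$. By Lemma 2, $\sum_{u\in C}M_{wu}=0$ for every class $C$. ∎

By Markov's inequality for the square root of the likelihood ratio, a fixed $G'$ has likelihood at least that of the true graph $G$ with probability at most

$$\big(1-\tfrac12H^2(P_G,P_{G'})\big)^n\le e^{-nH^2(P_G,P_{G'})/2}.$$

Since $|\mathcal G|\le p^{2k}$, the hypothesis of Lemma 3 holds for both graphs with probability at least $1-\delta$ whenever

$$n\ge2\tau^{-1}\big(2k\log p+\log(2/\delta)\big). \tag{5}$$

On that event, each output has at most $\hat D+\binom{|U|}2$ errors, where

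$$\hat D=\sum_{w\text{ light}}\sum_C\min\{|N_{\hat G}(w)\cap C|,\ |C\setminus N_{\hat G}(w)|\}.$$

Let $T$ be the union of the classes of size at least two, and put $s=|T|$ and $t_w=|N_{\hat G}(w)\cap T|$. Singleton classes contribute nothing to $\hat D$. A sum of minima is at most the minimum of the sums, so

$$\hat D\le\sum_{w\text{ light}}\min\{t_w,s-t_w\}. \tag{6}$$

### A.1 Proof of Theorem 1(a)

Write $\mathsf E=\mathsf E(\lambda,\theta)$, and set

$$\Delta=k^{2/3},\qquad j=\Big\lceil\frac{2k^{2/3}}{1-\theta}\Big\rceil,\qquad K=\mathsf E\,(k+j)+2k^{1/3}\log2+4\lambda k^{2/3}+1.$$

Then $|U|\le2k^{1/3}$ and $\binom{|U|}2\le2k^{2/3}$. Also $\tau^{-1}=\exp(\mathsf Ek+O(k^{2/3}))$, so the stated sample size implies (5). It remains to show that $\hat D+2k^{2/3}<\theta k$.

Suppose otherwise. For large $k$ we then have $\hat D>0$, so $T\neq\emptyset$. Let $A\subseteq T$ split a class. No $B\subseteq U$ with $B\cap T=A$ is cheap. Summing over these sets gives

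$$\Phi_{\hat G,T}(A)\ge K-|U|\log2.$$

Delete all edges inside $U$ from $\hat G$. This changes each cost by at most $4\lambda k^{2/3}$. Then attach $j$ new pendant vertices to one terminal, which changes no cost. The result is a gadget with

$$m\le k+j,\qquad D=\hat D+j\ge\theta(k+j),\qquad\kappa>\mathsf E\,(k+j).$$

This contradicts (3). ∎

### A.2 Proof of Theorem 1(b)

Fix $\Lambda<x'<x<\Lambda+\epsilon/(2\lambda)$. On the compact set $\{\rho:y(\rho)\ge x'\}$, the continuous function $z/\omega$ is less than $\theta$. It is therefore at most some $\theta'<\theta$ on that set.

Set $K=2\lambda xp$ and $\Delta=p^{1/2}k^{1/4}$. Then $\Delta=o(p)$ and $|U|\le2k/\Delta=o(\sqrt k)$. Hence $\binom{|U|}2=o(k)$ and $\tau^{-1}=\exp(2\lambda xp+o(p))$, and the stated sample size implies (5). It suffices to prove $\hat D\le\theta'k$, and we may assume $T\ne\emptyset$.

For $u\in T$, the set $\{u\}$ splits a class and so is not cheap. By Lemma 1(c), $\deg_{\hat G}(u)>xp$.

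Let $I_1$ and $I_2$ count the edges of $\hat G$ from $T$ to light vertices inside and outside $V_c$, respectively. Put $\rho_1=I_1/(s\eta p)$ and $\rho_2=I_2/(s\bar\eta p)$. Then, for large $p$,

$$y(\rho)=\frac{I_1+I_2}{sp}\ge x-\frac{|U|}p\ge x'.$$

Since $\hat G\in\mathcal G$, we have $I_1+I_2\le k$ and $I_2\le\bar\gamma k$. Together these say that $sp\,\omega(\rho)\le k$. By (6),

$$\hat D\le\min\{I_1,s\eta p-I_1\}+\min\{I_2,s\bar\eta p-I_2\}=sp\,z(\rho)\le\theta'sp\,\omega(\rho)\le\theta'k.\qquad∎$$

## B Proofs of Necessary Conditions

### B.1 A Coupling Lemma

**Lemma 4.** Let $G$ be a random member of $\mathcal G$. Fix $T\subseteq V$ and a non-empty set $\mathcal S$ of configurations on $T$. Suppose that:

(i) the law $Q=P_G(\,\cdot\mid X_T\in\mathcal S)$ is the same for all realizations of $G$;

(ii) with probability $1-o(1)$ over $G$, we have $P_G(X_T\notin\mathcal S)\le e^{-K}$;

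(iii) $\mathbb P(|E(G)\triangle F|<\theta k)=o(1)$, uniformly over fixed edge sets $F$.

If $n=o(e^K)$, then $\mathsf P(\mathcal I_\eta,\theta k)\to1$ for every sequence of decoders.

*Proof.* Take $G_1=G_2=G$. On the event in (ii), the law of the $2n$ samples is within total variation distance $2ne^{-K}=o(1)$ of $Q^{\otimes2n}$. With samples from $Q$, the output is independent of $G$. By (iii), it then fails with probability $1-o(1)$. ∎

### B.2 Ensemble Constructions

Gadgets with the same terminals and classes can be *glued* by identifying their terminals. Given the terminal spins, the partition function factors. Hence $m$, $D$ and each $\Phi(A)$ add under gluing, and $\kappa$ is superadditive.

**Ensemble 1 (Proof of Theorem 2).** Choose a gadget with $D\ge\theta m$ and $\kappa/m>\mathsf E(\lambda,\theta)-\epsilon/2$. By gluing many copies and attaching one pendant vertex to a terminal, we may assume $D>\theta m$. After deleting components that contain no terminal, the gadget has at most $m$ non-terminals. It stays fixed as $k\to\infty$.

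Place $T$ in $V_c$. Glue $\lfloor\gamma k/m\rfloor$ copies whose non-terminals lie in $V_c$ and $\lfloor\bar\gamma k/m\rfloor$ copies whose non-terminals lie outside $V_c$. Add fewer than $m$ fixed isolated edges in $V_c$, so that exactly $\gamma k$ edges lie there. The sparse regime leaves enough vertices for this construction.

In each of these $r=k/m-O(1)$ copies, independently permute the terminals by a uniformly random permutation that preserves every class. Let $\mathcal S$ be the set of configurations that are constant on each class. We verify the conditions of Lemma 4.

(i) The permutations do not change the weight of any configuration with $x_T\in\mathcal S$.

(ii) A permuted splitting set still splits a class. Every splitting set therefore has cost at least $r\kappa$, and (ii) holds with $K=r\kappa-|T|\log2$.

(iii) Suppose that a non-terminal $w$ has $t$ neighbors in a class $C$. After the permutation, each pair $\{w,u\}$ with $u\in C$ is an edge with probability $t/|C|$. Any fixed $F$ thus makes at least $\min\{t,|C|-t\}$ errors on these pairs in expectation. The numbers of such errors in different copies are independent and bounded, and each has mean at least $D$. Since $rD/k\to D/m>\theta$, Chebyshev's inequality gives (iii).

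Lemma 4 completes the proof. ∎

**Ensemble 2 (Proof of Theorem 3).** The function $z-\theta\omega$ is concave. It is positive at $\rho=(1/2,\rho_2)$ for small $\rho_2>0$, because $z=y=\omega$ there. In particular, $\Lambda>0$. Moving an optimizer of (2) slightly toward this point gives $\rho\in(0,1)^2$ with

$$z>\theta\omega,\qquad2\lambda y>2\lambda\Lambda-\epsilon/2.$$

Fix $a\in(0,1)$ with $az>\theta\omega$, and define

$$s=\Big\lfloor\frac{ak}{p\,\omega}\Big\rfloor,\qquad e_1=\frac{a\eta\rho_1}{\omega},\qquad e_2=\frac{a\bar\eta\rho_2}{\omega},\qquad\varphi=\min\Big\{1,\frac{a\gamma}{e_1}\Big\}.$$

Then $s\to\infty$, $s=o(p)$, $e_1+e_2\le a$ and $e_2\le a\bar\gamma$.

Choose a set $T_1$ of $\lfloor\varphi s\rfloor$ hubs in $V_c$ and a set $T_2$ of $s-|T_1|$ hubs outside $V_c$. Let $T=T_1\cup T_2$. Reserve $\lceil2\sqrt k\rceil=o(p)$ further vertices of $V_c$ for padding.

Every remaining vertex $w$ has type $i=1$ if it lies in $V_c$, and type $i=2$ otherwise. Independently for each $w$ and each $j\in\{1,2\}$, join $w$ to a uniformly random subset of $T_j$ of size $\lceil\rho_i|T_j|\rceil$.

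The edge counts are deterministic. Inside $V_c$ there are $(\varphi e_1+o(1))k$ edges, and $\varphi e_1\le a\gamma$. There are $(e_2+(1-\varphi)e_1+o(1))k$ other edges, and

$$e_2+(1-\varphi)e_1=\max\{e_2,\ e_1+e_2-a\gamma\}\le a\bar\gamma.$$

Add fixed edges among the reserved vertices until exactly $\gamma k$ edges lie inside $V_c$. The resulting graph belongs to $\mathcal G$. Let $\mathcal S$ consist of the two constant configurations on $T$.

(i) Given $X_T\in\mathcal S$, the law of each spin $X_w$ depends on the graph only through the deterministic degree $t_w$.

(ii) Summing out the non-hub spins gives

$$\Phi_{G,T}(A)=\sum_w\log\frac{\cosh\lambda t_w}{\cosh\lambda(t_w-2|N_G(w)\cap A|)}. \tag{7}$$

All terms are nonnegative. If $N_G(w)$ meets both $A$ and $T\setminus A$, the term for $w$ is at least $g_{t_w}$. This equals $2\lambda-o(1)$, because $t_w\ge\min\{\rho_1,\rho_2\}s\to\infty$.

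By symmetry, assume $1\le|A|\le s/2$. For a vertex of type $i$, the set $N_G(w)$ meets $A$ with probability at least $\rho_i$. The set $T\setminus A$ contains at least $s/4$ vertices of one of $T_1,T_2$, so $N_G(w)$ misses it with probability at most $(1-\rho_i)^{s/4}$. The expected number of $w$ whose neighborhood meets both sets is therefore at least $(y-o(1))p$.

By Hoeffding's inequality, this number falls more than $\sqrt{sp}=o(p)$ below its mean with probability at most $e^{-2s}$. A union bound over the $2^s$ sets shows that, with probability $1-o(1)$, every non-constant configuration has cost at least $(2\lambda y-o(1))p$. Since $2^s=e^{o(p)}$, condition (ii) holds with $K=(2\lambda y-o(1))p$.

(iii) For a fixed $F$ and a vertex $w$ of type $i$, the expected number of errors between $w$ and $T$ is at least $s\min\{\rho_i,\bar\rho_i\}-2$. These counts are independent and lie in $[0,s]$. Their sum has mean at least $(az/\omega-o(1))k$ and variance at most $ps^2=o(k^2)$. Since $az/\omega>\theta$, Chebyshev's inequality gives (iii).

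Lemma 4 completes the proof. ∎

## C Proofs for the Evaluation of the Exponents

### C.1 Proof of Theorem 4

Positivity was shown in Ensemble 2. For every feasible $\rho$,

$$\theta y\le\theta\omega\le z\le1-y,$$

so $y\le1/(1+\theta)$. Equality requires $\rho_1,\rho_2\ge1/2$ and $\bar\eta\rho_2\le\bar\gamma y$. Conversely, any $\rho$ with these properties and $y=1/(1+\theta)$ is feasible.

Among points of $[1/2,1]^2$ with this value of $y$, the least value of $\bar\eta\rho_2$ is $\max\{\bar\eta/2,\ y-\eta\}$. Requiring it to be at most $\bar\gamma y$ gives exactly $\gamma\le\gamma_c$. ∎

### C.2 Lower Bounds in Theorem 5

Suppose that two gadgets have the same terminals and classes. Gluing copies in suitable proportions shows that $\mathsf E(\lambda,\theta)$ is at least any weighted average of their ratios $\kappa/m$, provided the same weighted average of $D/m$ is at least $\theta$. Irrational weights are approximated from the side with larger ambiguity.

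The following gadgets each have a single class. Their rigidities follow from (7), except for the path of length three, whose endpoints have correlation $\tanh^3\lambda$.

| Terminals | Gadget | $D/m$ | $\kappa/m$ |
|---|---|---|---|
| 2 | path of length two between the terminals | $0$ | $g_2/2$ |
| 2 | path of length three between the terminals | $2/3$ | $b/3$ |
| 2 | one pendant vertex | $1$ | $0$ |
| 4 | one vertex joined to each triple of terminals | $1/3$ | $g_3/4$ |
| 4 | one vertex joined to each pair of terminals | $1$ | $g_2/4$ |

Mixing rows 1 and 2 gives $\mathsf E\ge L_1$ for $\theta\le2/3$. Mixing rows 2 and 3 gives $\mathsf E\ge L_2$ for $\theta\ge2/3$. Mixing rows 4 and 5 gives $\mathsf E\ge L_3$ for $\theta\ge1/3$. Row 5 alone gives the lower bound in (a), since $g_2=\log\cosh2\lambda$.

For (b), fix an even $s\ge4$ and use one class of $s$ terminals. We mix two gadgets.

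*An ambiguous gadget.* Take one vertex for each subset of $s/2$ terminals, joined to that subset. Then $D=m$. Every non-empty proper set $A$ splits at least half of these subsets. By (7), as $\lambda\to0$,

$$\kappa/m\ge g_{s/2}/s=(1-2/s+o(1))\lambda^2.$$

*A rigid gadget.* Let $h_*$ maximize $\tanh^2h/h$, and put $\beta=h_*/\tanh h_*>1$. Join every vertex of a clique of size $J=\lceil\beta/\lambda\rceil$ to every terminal. Then $D=0$ and $m\sim\beta^2/(2\lambda^2)$. If $\Sigma$ is the total spin of the clique taken alone, then

$$\kappa=\log\frac{\mathbb E\cosh(\lambda s\Sigma)}{\mathbb E\cosh(\lambda(s-2)\Sigma)}.$$

In the Curie–Weiss model with coupling $\beta/J$ and $\beta>1$, the quantity $|\Sigma|/J$ converges in probability to the positive root of $\mu=\tanh\beta\mu$ [Ellis and Newman, 1978]. Here that root is $\tanh h_*$. Using coupling $\lambda$ in place of $\beta/J$ changes probabilities by a bounded factor, so the convergence persists.

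Thus the bounded variable $\lambda|\Sigma|$ converges in probability to $h_*$, and

$$\frac{\kappa}{m\lambda^2}\to\frac2{\beta^2}\log\frac{\cosh sh_*}{\cosh(s-2)h_*}.$$

As $s\to\infty$, the right side tends to $4h_*/\beta^2=c$.

Mix the two gadgets with weights $\theta$ and $1-\theta$. Letting $\lambda\to0$ and then $s\to\infty$ gives

$$\liminf_{\lambda\to0}\mathsf E(\lambda,\theta)/\lambda^2\ge\theta+(1-\theta)c.$$

### C.3 Upper Bound in Theorem 5(a) and (b)

Consider a gadget with $s$ terminals. Let $t_w$ be the number of terminal neighbors of a non-terminal $w$, and let $e$ be the number of edges between non-terminals. Then $m=\sum_wt_w+e$. Each singleton splits a class, and the argument for (6) applies, so

$$\kappa\le\bar\Phi\triangleq\frac1s\sum_{u\in T}\Phi(\{u\}),\qquad D\le D'\triangleq\sum_w\min\{t_w,s-t_w\}. \tag{8}$$

**Lemma 5 (Thompson [1971]; Pearce [1981]).** Let $\mu_w\in[0,1]$ solve

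$$\mu_w=\tanh h_w,\qquad h_w=\lambda t_w+\lambda\sum_{v\in N(w)\setminus T}\mu_v.$$

Then $\mathbb E[X_w\mid X_T=\sigma^\emptyset]\le\mu_w$.

*Proof.* A solution exists by Brouwer's theorem. Put $\chi_w=\mu_w-X_w$. The conditional law is the product measure with means $\mu_w$, reweighted by $\exp(\lambda\sum\chi_v\chi_w)$, where the sum runs over edges between non-terminals. Under the product measure, for $j\ge1$,

$$\mathbb E\chi_w^j=\tfrac12(1-\mu_w^2)\big[(1+\mu_w)^{j-1}+(-1)^j(1-\mu_w)^{j-1}\big]\ge0.$$

Expanding the exponential shows that $\chi_w$ has nonnegative mean under the reweighted law. ∎

**Lemma 6.** Let $r(h)=\tanh(h)/h$, with $r(0)=1$. For all $h,h'\ge0$,

$$r(h)\tanh h'+r(h')\tanh h\le c/2.$$

*Proof.* Write $x=\tanh^2h$ and $\psi(x)=r(h)^2$. Then

$$\psi'(x)=\frac{h-\sinh h\cosh h}{h^3}.$$

The power series of the right side shows that it decreases in $h$, so $\psi$ is concave. The product $x\psi(x)$ is maximal at $x_*=\tanh^2h_*$, which gives $\psi'(x_*)=-\psi(x_*)/x_*$. The tangent line at $x_*$ therefore yields

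$$\psi(x)/\psi(x_*)+x/x_*\le2.$$

Apply this to both $h$ and $h'$. By the Cauchy–Schwarz inequality, the expression in the lemma is at most $2\sqrt{x_*\psi(x_*)}=c/2$. ∎

By Jensen's inequality and Lemma 5,

$$\Phi(\{u\})=-\log\mathbb E\Big[e^{-2\lambda\sum_{w\in N(u)}X_w}\,\Big|\,X_T=\sigma^\emptyset\Big]\le2\lambda\sum_{w\in N(u)}\mu_w.$$

Average over $u$ and substitute $\mu_w=r(h_w)h_w$. Using $r\le1$, $t_w\le s$ and Lemma 6, we obtain

$$\kappa\le\frac{2\lambda}s\sum_wt_w\,r(h_w)\,h_w\le\lambda^2\Big(\sum_w\frac{2t_w^2}s+c\,e\Big).$$

For $0\le t\le s$, we have

$$2t^2/s+(c-1)\min\{t,s-t\}\le ct.$$

This is immediate for $t\le s/2$. For $t\ge s/2$, it is equivalent to $(2t/s-1)(t/s-(c-1))\le0$, which holds because $c\ge2$.

Summing over $w$ gives $\kappa\le\lambda^2(cm-(c-1)D)$. This proves the upper bound in (a), and with Section C.2 it proves (b). ∎

### C.4 Upper Bound in Theorem 5(c)

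For $\lambda\ge2$, the definitions give

$$2\lambda-0.70\le g_2\le2\lambda-0.69,\qquad2\lambda-1.10\le b\le g_2,\qquad g_3\ge2\lambda-0.02,\qquad g_t\le2\lambda. \tag{9}$$

Each numerical comparison below follows from (9) and $\lambda\ge2$.

Put $R=m-D$, $\nu=b/2-g_2/4\ge0$ and $\nu'=(3g_3-g_2)/8\ge\lambda/2$. We show that a gadget with $s\le3$ satisfies both

$$\text{(I)}\quad\kappa\le bR,\qquad\qquad\text{(II)}\quad\kappa\le\tfrac12g_2R+\nu D,$$

and that a gadget with $s\ge4$ satisfies

$$\text{(III)}\quad\kappa\le\nu'R+\tfrac14g_2D.$$

For fixed $m$, each right side decreases in $D$. At $D=\theta m$, the right sides equal $mL_2$, $mL_1$ and $mL_3$, respectively. The three inequalities therefore imply

$$\mathsf E\le\max\{\min\{L_1,L_2\},L_3\}.$$

By (9), $L_3<L_1$ at $\theta=0$ and at $\theta=2/3$, and hence throughout $[0,2/3]$. Also, $L_2(2/3)=L_1(2/3)$ and $L_2(1)<L_3(1)$. Together with Section C.2, this proves (c), including the location of $\theta_1$.

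It remains to prove (I)–(III). The quantities $\bar\Phi$, $m$ and $D$ add over the connected components of $\Gamma-T$, and $\kappa\le\bar\Phi$. It suffices to prove each inequality for one component, with $\bar\Phi$ in place of $\kappa$.

**Two terminals.** Suppose that the component has $a$ vertices adjacent to both terminals, $D$ vertices adjacent to exactly one, and $e$ internal edges. Then $R=2a+e$, and connectivity gives $e\ge a+D-1$.

Let $S_1$ and $S_2$ be the spin sums over the neighborhoods of the two terminals. With expectations taken in the component alone, spin-flip symmetry gives

$$\bar\Phi=\log\frac{\mathbb E\cosh\lambda(S_1+S_2)}{\mathbb E\cosh\lambda(S_1-S_2)}\le\log\cosh\lambda(2a+D).$$

If $2a+D\ge2$, it follows that

$$\bar\Phi\le g_2+(2a+D-2)\lambda. \tag{10}$$

We use the bounds $b\ge\lambda$, $\ \frac32g_2\ge2\lambda$ and $\frac12g_2+\nu\ge\lambda$ in the following cases.

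- *Case $a\ge1$.* Here $R\ge2+3(a-1)+D$, and (10) gives $\bar\Phi\le g_2+2\lambda(a-1)+\lambda D$. Both (I) and (II) follow term by term, using $2b\ge g_2$.
- *Case $a=0$, $D\le1$.* Here $\bar\Phi=0$.
- *Case $a=0$, $D=2$, $e=1$.* Here $\bar\Phi\in\{0,b\}$, and both right sides equal $b$.
- *Case $a=0$, $D\in\{2,3\}$, $e\ge2$.* One terminal has at most one neighbor, so $\bar\Phi\le2\lambda$. The right sides are at least $2b$ and $g_2/2+b$, and both exceed $2\lambda$.
- *Case $a=0$, $D\ge4$.* Here $R\ge D-1$. At $D=4$, (10) gives $\bar\Phi\le g_2+2\lambda$. The right sides are at least $3b$ and $g_2/2+2b$, and both are at least $g_2+2\lambda$. Each further unit of $D$ adds $\lambda$ to (10) and at least $\lambda$ to each of these lower bounds.

**Three or four terminals.** For $s=3$ there is a single class, so $D=D'$. For $s=4$ we may replace $D$ by $D'$ from (8), because the right side of (III) decreases in $D$.

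Consider a non-terminal with $t$ terminal neighbors, and put $d=\min\{t,s-t\}$. If this vertex forms a component by itself, it contributes $tg_t/s$ to $\bar\Phi$ and $(t-d,\,d)$ to $(R,D)$. Call such a vertex *single*.

A component with $j\ge2$ vertices has at least $j/2$ internal edges. By the flipping argument of Lemma 1(c), we may charge each of its vertices at most $2\lambda t/s$ of $\bar\Phi$, and credit it with at least $(t-d+\frac12,\,d)$ of $(R,D)$.

Vertices with $t=0$, and single vertices with $t=1$, carry no charge. For $s=3$, the remaining cases are listed below. In each row, the charge is at most the last entry.

| Vertex | Charge | $(R,D)$ | Smaller right side of (I), (II) |
|---|---|---|---|
| single, $t=2$ | $2g_2/3$ | $(1,1)$ | $g_2/4+b/2$ |
| not single, $t=1$ | $2\lambda/3$ | $(1/2,1)$ | $b/2$ |
| not single, $t=2$ | $4\lambda/3$ | $(3/2,1)$ | $(g_2+b)/2$ |
| $t=3$ | at most $2\lambda$ | at least $(3,0)$ | at least $3g_2/2$ |

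For $s=4$, single vertices with $t=2$ or $t=3$ satisfy (III) with equality. A single vertex with $t=4$ has charge $g_4\le2\lambda\le4\nu'$. For a vertex that is not single, use $\nu'\ge\lambda/2$, $\ g_2/4\ge\lambda/2-0.175$ and $d\le2$. Its share of the right side of (III) is then at least

$$\frac\lambda2\Big(t+\frac12\Big)-0.175\,d\ \ge\ \frac{\lambda t}2,$$

which is its charge.

**Five or more terminals.** By Lemma 1(c),

$$\kappa\le2\lambda m/5\le g_2m/4.$$

Since $\nu'\ge g_2/4$, inequality (III) follows. ∎
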